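# Nonparametric vector autoregression: an elementary proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Härdle, Tsybakov and Yang (1998) showed that, in the vector conditional heteroscedastic autoregressive nonlinear (CHARN) model, the local linear estimators of the conditional mean and of the volatility matrix are jointly asymptotically normal at a fixed point. We give a short, self-contained proof of both of their theorems under their assumptions. These include innovations with a positive density and four moments, coefficient functions that are twice continuously differentiable at the point, and a stationary distribution whose density is continuous and positive there. A maximum principle for expected occupation times controls the dependence, and one scalar limit theorem covers both estimators. The proof invokes no ergodic theorem, mixing inequality, regeneration or martingale central limit theorem.

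## 1. Nonparametric vector autoregression

In many multivariate time series, notably financial returns, the recent past affects both the expected value and the covariance of the next observation. The CHARN model describes these effects without a parametric form:

$$Y_i=f(X_i)+\Sigma^{1/2}(X_i)\xi_i\in\mathbb R^d,\qquad X_i=(Y_{i-1}^{\mathrm T},\dots,Y_{i-m}^{\mathrm T})^{\mathrm T},\qquad i\ge m. \tag{1.1}$$

Härdle and Tsybakov (1997) studied local polynomial estimators of $f$ and $\Sigma$ for $d=m=1$. Härdle, Tsybakov and Yang (1998), hereafter HTY, proved asymptotic normality of the local linear estimators for all $d$ and $m$.

The proof in HTY rests on four outside results. Geometric ergodicity comes from Ango Nze (1992), and Davydov (1973) converts it into strong mixing. A lemma of Härdle and Tsybakov (1997) then gives a law of large numbers for kernel sums, which is needed for the martingale central limit theorem of Liptser and Shirjaev (1980). The volatility estimator also requires an expansion into eight terms.

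Related theorems have been reached in other ways. Masry (1996) used mixing and blocking, and Lu and Linton (2007) used near epoch dependence. Wu et al. (2010) used martingale decompositions, with regularity conditions on conditional densities that HTY do not impose. Yakowitz (1989) showed that kernel estimation for Markov sequences is possible without mixing assumptions. Athreya and Atuncar (1998) and Karlsen and Tjøstheim (2001) obtained limit theorems by splitting a Harris recurrent chain into independent cycles. The latter paper treats conditional means and variances, even for null recurrent chains. These last works are closest to ours in needing no geometric ergodicity, but they rely on the theory of Harris chains.

Our proof uses none of these theories. Its main step is a second moment inequality (Lemma 5.1), obtained by comparing an expected occupation time with its own supremum. The law of large numbers follows directly. A telescoping sum then gives normality, and the invariance of the volatility estimator under shifts of the response removes the eight-term expansion. Beyond calculus and integration theory, the two theorems need only the strong Markov property, Lévy's continuity theorem, the Cramér–Wold device and Slutsky's lemma.

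The ingredients have classical antecedents. Treating moments of occupation times through their expectations goes back to Darling and Kac (1957); see Chen (1999) for occupation times of Harris chains. Bounds on potentials of functions carried by a small set belong to the theory of Neveu (1972), and Glynn et al. (2025) derive related explicit bounds by splitting. Changing the initial law by absolute continuity is standard (cf. Azaïs et al., 2018). Lemma 5.3 specializes the usual stopping and exponential argument for martingales (Brown, 1971). Our contribution is the direct argument of Lemmas 5.1 and 5.2, which we have not seen used for kernel estimation, and the resulting short proof.

Section 2 defines the estimators and Section 3 states the theorems. Section 4, on which the theorems do not depend, shows how to check the assumption on the stationary distribution. Section 5 contains the proofs.

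## 2. The estimators

In (1.1), the $\xi_i=(\xi_{i1},\dots,\xi_{id})^{\mathrm T}$ are i.i.d., $f$ and $\Sigma$ are measurable, and $\Sigma^{1/2}$ is the symmetric positive definite root. Put $D=md$ and fix $x\in\mathbb R^D$. For a kernel $K$ and a bandwidth $h=h_n$, write

$$N=nh^D,\qquad u_{in}=\frac{X_i-x}{h},\qquad U_{in}=\binom{1}{u_{in}},\qquad \Gamma_n=\frac1N\sum_{i=m}^nK(u_{in})U_{in}U_{in}^{\mathrm T}.$$

Given responses $Z=(Z_i)$, let $\Lambda_nZ$ be the first coordinate of the vector $c$ that minimizes $\sum_{i=m}^n(Z_i-c^{\mathrm T}U_{in})^2K(u_{in})$. Thus

$$\Lambda_nZ=(1,0,\dots,0)\,\Gamma_n^{-1}\,\frac1N\sum_{i=m}^nK(u_{in})U_{in}Z_i . \tag{2.1}$$

We shall see that $\Gamma_n$ is invertible with probability tending to one. All identities involving $\Lambda_n$ are meant on that event. The map $\Lambda_n$ is linear, and $\Lambda_nZ=g(x)$ if $Z_i=g(X_i)$ with $g$ affine, since the fit is then exact.

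Applying $\Lambda_n$ entrywise, define

$$\hat f(x)=\Lambda_n(Y_i),\qquad \hat\Sigma(x)=\Lambda_n(Y_iY_i^{\mathrm T})-\hat f(x)\hat f(x)^{\mathrm T}.$$

By linearity, the estimators of HTY in directions $v,s\in\mathbb R^d$ are $\hat f(x;v)=v^{\mathrm T}\hat f(x)$ and $\hat\sigma(x;v,s)=v^{\mathrm T}\hat\Sigma(x)s$.

## 3. The asymptotic results

We keep the assumptions and the numbering of HTY. Here $|\cdot|$ is the $L_1$-norm of a vector or the induced norm of a matrix.

**(A1)** The coordinates of $\xi_1$ are i.i.d., with $E\xi_{1j}=E\xi_{1j}^3=0$, $E\xi_{1j}^2=1$ and $E\xi_{1j}^4=1+m_4<\infty$. The vector $\xi_1$ has a density $p$ that is bounded away from zero on each compact set.

**(A2)** For some $C_1,C_2\ge0$ and $r>0$, we have $|f(z)|\le C_1(1+|z|)$ and $|\Sigma^{1/2}(z)|\le C_2(1+|z|)$ whenever $|z|\ge r$.

**(A3)** The matrix $\Sigma(z)$ is symmetric, and its least eigenvalue has a positive lower bound on each compact set.

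**(A4)** $C_1+C_2E|\xi_1|<1/m$.

Let $P$ be the transition kernel of the Markov chain $\{X_i\}$. In place of geometric ergodicity we use the following fact, which is read off from the transition density.

**Lemma 3.1.** *Assume* (A1)–(A3). *Then $P^m(z,dw)=q(z,w)\,dw$ with $q>0$ everywhere. If $B$ is a ball on which $f$ and $\Sigma$ are bounded, there is a measurable function $\rho$, positive everywhere on $\mathbb R^D$, such that*

$$P^{2m}(z,dw)\ge\rho(w)\,dw\qquad\text{for all }z\in B. \tag{3.1}$$

The remaining assumptions concern the point $x$, the smoother and the initial value.

**(A5)** All components of $f$ and $\Sigma$ are twice continuously differentiable at $x$.

**(A6)** The chain has a stationary distribution $\pi$ with a density $\mu$ that is bounded, continuous and strictly positive near $x$.

**(A7)** $K$ is nonnegative, bounded and compactly supported, with $\int K=1$, $\int uK(u)\,du=0$ and $\int uu^{\mathrm T}K(u)\,du=\sigma_K^2I_D$, where $\sigma_K^2>0$.

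**(A8)** $h=\beta n^{-1/(4+D)}$ with $\beta>0$.

**(A9)** $X_m$ is nonrandom.

Condition (A6) of HTY and their limit laws both presuppose that $\pi$ exists, and our wording makes this explicit; see also Section 4. Given (A6), condition (A4) will not be needed.

Let $\Delta=\operatorname{Tr}\nabla^2$. Denote the entries of $\Sigma$ by $\sigma_{jk}$ and those of $\Sigma^{1/2}$ by $\gamma_{jk}$, and put

$$\kappa_1=\frac{\beta^2\sigma_K^2}{2},\qquad \kappa_2=\frac{\int K^2}{\beta^{D}\mu(x)}.$$

In the theorems all functions and derivatives are evaluated at $x$.

**Theorem 1.** *Assume* (A1)–(A3) *and* (A5)–(A9). *Then, as $n\to\infty$,*

$$n^{2/(4+D)}(\hat f-f)\xrightarrow{\mathcal L}\mathcal N(b,\kappa_2\Sigma),\qquad b_j=\kappa_1\Delta f_j.$$

*In particular, for each $v\in\mathbb R^d$,*

$$n^{2/(4+D)}\{\hat f(x;v)-v^{\mathrm T}f\}\xrightarrow{\mathcal L}\mathcal N\{\kappa_1\Delta(v^{\mathrm T}f),\ \kappa_2v^{\mathrm T}\Sigma v\}. \tag{3.2}$$

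**Theorem 2.** *Under the same assumptions, $n^{2/(4+D)}(\hat f-f,\ \hat\Sigma-\Sigma)$ converges in law to a pair consisting of the normal vector of Theorem 1 and an independent Gaussian matrix. The entries of this matrix have means and covariances*

$$b_{jk}=\kappa_1\{\Delta\sigma_{jk}+2\nabla f_j^{\mathrm T}\nabla f_k\}, \tag{3.3}$$

$$c_{jk,j'k'}=\kappa_2\Big\{(m_4-2)\sum_{l=1}^d\gamma_{jl}\gamma_{kl}\gamma_{j'l}\gamma_{k'l}+\sigma_{jj'}\sigma_{kk'}+\sigma_{jk'}\sigma_{kj'}\Big\}. \tag{3.4}$$

*In particular, the variables $n^{2/(4+D)}\{\hat\sigma(x;v,s)-v^{\mathrm T}\Sigma s\}$ are jointly asymptotically normal, with means*

$$\kappa_1\big[\Delta\{(v^{\mathrm T}f)(s^{\mathrm T}f)+v^{\mathrm T}\Sigma s\}-(s^{\mathrm T}f)\Delta(v^{\mathrm T}f)-(v^{\mathrm T}f)\Delta(s^{\mathrm T}f)\big]. \tag{3.5}$$

*The covariance of the limits for $(v,s)$ and $(v',s')$ is*

$$\begin{aligned}\kappa_2\Big\{&(m_4-2)\sum_{l=1}^d(\Sigma^{1/2}v)_l(\Sigma^{1/2}s)_l(\Sigma^{1/2}v')_l(\Sigma^{1/2}s')_l\\&+(v^{\mathrm T}\Sigma v')(s^{\mathrm T}\Sigma s')+(v^{\mathrm T}\Sigma s')(s^{\mathrm T}\Sigma v')\Big\}.\end{aligned} \tag{3.6}$$

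HTY write the sum in (3.6) as the trace of a product of diagonal matrices, and their variance $V(x;v,s)$ is the case $(v',s')=(v,s)$. Thus the statements above contain every assertion of their Theorems 1 and 2.

## 4. Application

To use the theorems one has to check (A6). Sometimes $\pi$ is known. A stable Gaussian linear autoregression with nonsingular innovation covariance has a nondegenerate normal stationary law, so the theorems apply to it even when (A4) fails. In other cases (A4) can be used to construct $\pi$. The second part of the next result concerns one lag, as in the exchange rate study of HTY.

**Proposition 4.1.** *Assume* (A1)–(A4), *and let $f$ and $\Sigma$ be bounded on $\{|z|<r\}$. Then a stationary distribution exists. If also $m=1$, $p$ is bounded and continuous, and $\inf_z\det\Sigma(z)>0$, then* (A6) *holds at every $x$.*

Some condition on $\{|z|<r\}$ is needed here, because (A2) says nothing about that set. Take $d=m=1$, $\Sigma=1$ and standard normal innovations. Let $f(z)=z/2$ for $|z|\ge1$, $f(z)=2^{1/|z|}$ for $0<|z|<1$, and $f(0)=0$. Then (A1)–(A4) hold with $r=1$ and $C_1=C_2=1/2$.

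Start at $z\in J=(-1,1)$, $z\ne0$, and let $\eta$ be the return time to $J$. At times $1\le j\le\eta$ the chain agrees with a Gaussian sequence with means $2^{1-j}f(z)$ and variances at most $4/3$. For $1\le k\le1/|z|-1$, Chebyshev's inequality gives

$$\Pr{}_z(\eta\le k)\le\sum_{j=1}^k\frac{4/3}{(3\cdot2^{k-j})^2}<\frac12 .$$

Hence $\int_JE_z\eta\,dz=\infty$. A stationary distribution would have a continuous positive density, and would satisfy the inequality $\int_JE_z\eta\,\pi(dz)\le1$ of Kac (1947). So none exists. Consequently, in the theorems of HTY as stated, it is (A6) that must supply the existence of $\pi$, just as it does here.

## 5. Proofs

We first prove Lemma 3.1 and deduce a second moment inequality (Lemma 5.1). This gives a law of large numbers (Lemma 5.2), from which a central limit theorem follows (Lemma 5.3). Lemma 5.4 applies both to $\Lambda_n$, and the two theorems correspond to two choices of response. Lemmas 5.1–5.4 are stated under the assumptions of Theorem 1. Note that $h\to0$ and $N\to\infty$.

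**Proof of Lemma 3.1.** Given $X_i=z$, the vector $Y_i$ has the density

$$p(y\mid z)=\frac{p\big(\Sigma^{-1/2}(z)\{y-f(z)\}\big)}{\det\Sigma^{1/2}(z)}>0 .$$

After $m$ steps every lag has been replaced. So, for $w$ with blocks $y_m,\dots,y_1$,

$$q(z,w)=\prod_{j=1}^mp(y_j\mid z_{j-1})>0,$$

where $z_0=z$, and $z_j$ is obtained from $z_{j-1}$ by putting $y_j$ in front and deleting the last block.

Let $H$ be the set of $w$ whose blocks all satisfy $r\le|y_j|\le r+1$. For $(z,w)\in B\times H$, the states $z_1,\dots,z_{m-1}$ stay in a bounded subset of $\{|\cdot|\ge r\}$. By (A2), (A3) and the hypothesis on $B$, the functions $f$, $\Sigma^{1/2}$ and $\Sigma^{-1/2}$ are uniformly bounded at $z_0,\dots,z_{m-1}$. Hence (A1) gives $q\ge c>0$ on $B\times H$, and (3.1) holds with $\rho(w)=c\int_Hq(w',w)\,dw'$. □

From now on, $B$ is a ball centered at $x$ on which $f$ and $\Sigma$ are bounded; it exists by (A5). With $\rho$ from (3.1), put

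$$\theta_L=\int\min(L\rho,\mu),\qquad L>0.$$

Since $\rho>0$ everywhere, $\theta_L\uparrow1$ as $L\to\infty$. We write $\pi(\psi)=\int\psi\,d\pi$, and $E_\pi$ for expectation when $X_m$ has law $\pi$.

**Lemma 5.1.** *Let $\psi$ be measurable with $0\le\psi\le 1_B$, and let $S=\sum_{i=m}^{m+k-1}\psi(X_i)$. Then, for every $L>0$,*

$$\theta_L\,E_\pi S^2\le4mL\,k\,\pi(\psi)+k(k+1)\,\pi(\psi)^2 .$$

**Proof.** Let $G_j=\sum_{l=0}^{j-1}P^l\psi$ and $M_j=\sup_zG_j(z)\le j$. The chain collects nothing from $\psi$ before its first visit to $B$. The strong Markov property therefore gives the maximum principle

$$M_j=\sup_{z\in B}G_j(z).$$

For $z\in B$, we use $0\le\psi\le1$ and then apply (3.1) to the nonnegative function $M_j-G_j$:

$$G_j(z)\le2m+P^{2m}G_j(z)\le2m+M_j-\int(M_j-G_j)\rho .$$

Taking the supremum over $z\in B$ and cancelling $M_j$ gives $\int(M_j-G_j)\rho\le2m$. Since $\pi(G_j)=j\pi(\psi)$, it follows that

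$$2mL\ge\int(M_j-G_j)\min(L\rho,\mu)\ge\theta_LM_j-j\pi(\psi). \tag{5.1}$$

Finally, $S^2\le2\sum_{i\le l}\psi(X_i)\psi(X_l)$. Conditioning on $X_i$ yields

$$E_\pi S^2\le2\sum_{j=1}^k\pi(\psi G_j)\le2\pi(\psi)\sum_{j=1}^kM_j .$$

Multiply by $\theta_L$ and insert (5.1). □

**Lemma 5.2.** *If $\varphi$ is bounded, measurable and compactly supported, then*

$$\frac1N\sum_{i=m}^n\varphi(u_{in})\xrightarrow{\mathrm p}\mu(x)\int\varphi .$$

**Proof.** By linearity we may assume $0\le\varphi\le1$. Put $A=\mu(x)\int\varphi$ and $\psi(z)=\varphi\{(z-x)/h\}$. Then $\psi\le1_B$ for large $n$, and

$$h^{-D}\pi(\psi)=\int\varphi(u)\mu(x+hu)\,du\to A .$$

For the stationary chain, the normalized sum thus has mean tending to $A$. By Lemma 5.1 and $N\to\infty$, the upper limit of its second moment is at most $A^2/\theta_L$ for every $L$, hence at most $A^2$. So it converges to $A$ in mean square.

Now let $X_m=z$ be fixed. The terms with $i<2m$ contribute at most $m/N$. The state $X_{2m}$ has density $q(z,\cdot)$, and $\mu>0$ almost everywhere because $\pi=\pi P^m$ and $q>0$. The law of the whole path $(X_i)_{i\ge2m}$ is therefore absolutely continuous with respect to its law in the stationary chain, with density $q(z,X_{2m})/\mu(X_{2m})$. Convergence in probability is preserved under an absolutely continuous change of measure. □

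**Lemma 5.3.** *Let $e(z,y)$ be a polynomial of degree at most two in $y\in\mathbb R^d$, with coefficients measurable in $z$ and continuous at $x$. Suppose that $Ee(z,\xi_1)=0$ for all $z$, and put $\tau^2=Ee(x,\xi_1)^2$. Then, for $\varphi$ as in Lemma 5.2,*

$$\frac1{\sqrt N}\sum_{i=m}^n\varphi(u_{in})\,e(X_i,\xi_i)\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \tau^2\mu(x)\int\varphi^2\Big).$$

**Proof.** Let $\iota=\sqrt{-1}$. We have $\exp(\iota t)=1+\iota t-t^2\omega(t)$, where $\omega$ is bounded and continuous and $\omega(0)=1/2$. For $z$ near $x$, $e(z,\xi_1)^2$ is bounded by a fixed multiple of the integrable variable $1+|\xi_1|^4$. Dominated convergence gives

$$E\exp\{\iota a\,e(z,\xi_1)+\tau^2a^2/2\}=1+o(a^2)\qquad\text{as }(a,z)\to(0,x). \tag{5.2}$$

Put $a_i=N^{-1/2}\varphi(u_{in})$ and $A=\mu(x)\int\varphi^2$, and define

$$\tilde a_i=a_i\,1\{a_m^2+\dots+a_i^2\le A+1\},\qquad W_k=\exp\sum_{i=m}^k\{\iota\tilde a_ie(X_i,\xi_i)+\tau^2\tilde a_i^2/2\},$$

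with $W_{m-1}=1$. Then $\sum\tilde a_i^2\le A+1$, so $|W_k|\le C=\exp\{\tau^2(A+1)/2\}$.

The triple $(W_{k-1},\tilde a_k,X_k)$ is independent of $\xi_k$. Moreover $\tilde a_k=O(N^{-1/2})$, and $\tilde a_k=0$ unless $|X_k-x|=O(h)$, with nonrandom constants independent of $k$. By (5.2), there are numbers $\varepsilon_n\to0$ such that

$$|EW_n-1|\le\sum_{k=m}^n|E(W_k-W_{k-1})|\le C\varepsilon_n\sum_{k=m}^nE\tilde a_k^2\le C\varepsilon_n(A+1)\to0 .$$

By Lemma 5.2, $\sum a_i^2\to A$ in probability. In particular, with probability tending to one, $\tilde a_i=a_i$ for all $i$. Hence the bounded variable

$$\exp(-\tau^2A/2)\,W_n-\exp\Big\{\iota\sum a_ie(X_i,\xi_i)\Big\}$$

tends to zero in probability, and so $E\exp\{\iota\sum a_ie(X_i,\xi_i)\}\to\exp(-\tau^2A/2)$. Replacing $\varphi$ by $t\varphi$, $t\in\mathbb R$, gives convergence of the characteristic functions. □

**Lemma 5.4.** *Let $Z_i=g(X_i)+e(X_i,\xi_i)$, where $g$ is measurable and twice continuously differentiable at $x$, and $e$ is as in Lemma 5.3. Then*

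$$n^{2/(4+D)}\{\Lambda_nZ-g(x)\}\xrightarrow{\mathcal L}\mathcal N\{\kappa_1\Delta g(x),\ \kappa_2\tau^2\}.$$

**Proof.** Lemma 5.2 and (A7) give $\Gamma_n\to\mu(x)\operatorname{diag}(1,\sigma_K^2I_D)$ in probability. So $\Gamma_n$ is invertible with probability tending to one, and the first row of $\Gamma_n^{-1}$ tends to $(1/\mu(x),0,\dots,0)$.

Expand $g$ to second order at $x$. The map $\Lambda_n$ sends the affine part to $g(x)$. Since $n^{2/(4+D)}=\beta^2h^{-2}=\beta^{-D/2}\sqrt N$, formula (2.1) shows that $n^{2/(4+D)}\{\Lambda_nZ-g(x)\}$ is the first row of $\Gamma_n^{-1}$ times

$$\frac{\beta^2}{2N}\sum_{i=m}^nK(u_{in})U_{in}\{u_{in}^{\mathrm T}\nabla^2g(x)u_{in}+o(1)\}+\frac{\beta^{-D/2}}{\sqrt N}\sum_{i=m}^nK(u_{in})U_{in}\,e(X_i,\xi_i).$$

Here $o(1)$ is uniform over $u_{in}\in\operatorname{supp}K$. By Lemma 5.2, the first term tends in probability to a constant vector with first coordinate $\mu(x)\kappa_1\Delta g(x)$. By Lemma 5.3 and the Cramér–Wold device, the second tends in law to a centered normal vector whose first coordinate has variance $\mu(x)^2\kappa_2\tau^2$. Slutsky's lemma finishes the proof. □

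**Proof of Theorem 1.** Apply Lemma 5.4 to $Z_i=v^{\mathrm T}Y_i$. Here $g=v^{\mathrm T}f$, $e(z,y)=v^{\mathrm T}\Sigma^{1/2}(z)y$ and $\tau^2=v^{\mathrm T}\Sigma(x)v$. This proves (3.2) for all $v$, and the vector statement follows by the Cramér–Wold device. □

**Proof of Theorem 2.** Fix $v\in\mathbb R^d$ and a symmetric matrix $Q$, and take

$$Z_i=v^{\mathrm T}\{Y_i-f(x)\}+\{Y_i-f(x)\}^{\mathrm T}Q\{Y_i-f(x)\}.$$

Put $\delta=\hat f(x)-f(x)$. Since $\Lambda_n$ is linear and preserves constants,

$$\Lambda_nZ=v^{\mathrm T}\delta+\operatorname{Tr}\{Q\hat\Sigma(x)\}+\delta^{\mathrm T}Q\delta . \tag{5.3}$$

By Theorem 1 the last term is $O_{\mathrm p}(n^{-4/(4+D)})$, and is thus negligible.

With $\bar f(z)=f(z)-f(x)$, the response $Z_i$ has the form required in Lemma 5.4, where

$$\begin{aligned}g(z)&=v^{\mathrm T}\bar f(z)+\bar f(z)^{\mathrm T}Q\bar f(z)+\operatorname{Tr}\{Q\Sigma(z)\},\\ e(z,y)&=\{v+2Q\bar f(z)\}^{\mathrm T}\Sigma^{1/2}(z)y+y^{\mathrm T}\Sigma^{1/2}(z)Q\Sigma^{1/2}(z)y-\operatorname{Tr}\{Q\Sigma(z)\}.\end{aligned}$$

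It remains to evaluate these at $x$. Since $\bar f(x)=0$,

$$g(x)=\operatorname{Tr}(Q\Sigma),\qquad \kappa_1\Delta g(x)=v^{\mathrm T}b+\sum_{j,k}Q_{jk}b_{jk}. \tag{5.4}$$

Also, with $R=\Sigma^{1/2}Q\Sigma^{1/2}$,

$$e(x,\xi_1)=v^{\mathrm T}\Sigma^{1/2}\xi_1+\sum_lR_{ll}(\xi_{1l}^2-1)+2\sum_{l<l'}R_{ll'}\xi_{1l}\xi_{1l'} .$$

By (A1), the variables $\xi_{1l}$, $\xi_{1l}^2-1$ and $\xi_{1l}\xi_{1l'}$ $(l<l')$ are all uncorrelated, with variances $1$, $m_4$ and $1$. Hence

$$\tau^2=v^{\mathrm T}\Sigma v+(m_4-2)\sum_lR_{ll}^2+2\operatorname{Tr}R^2 .$$

Substituting $R_{ll}=\sum_{j,k}Q_{jk}\gamma_{jl}\gamma_{kl}$ and $\operatorname{Tr}R^2=\operatorname{Tr}(Q\Sigma Q\Sigma)$, we obtain

$$\kappa_2\tau^2=\kappa_2v^{\mathrm T}\Sigma v+\sum_{j,k,j',k'}Q_{jk}Q_{j'k'}\,c_{jk,j'k'} . \tag{5.5}$$

By (5.3) and Lemma 5.4,

$$n^{2/(4+D)}\big[v^{\mathrm T}(\hat f-f)+\operatorname{Tr}\{Q(\hat\Sigma-\Sigma)\}\big]$$

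is asymptotically normal, with mean $\kappa_1\Delta g(x)$ as in (5.4) and variance (5.5). As $\hat\Sigma-\Sigma$ is symmetric, every linear functional of the pair has this form. The Cramér–Wold device gives joint normality with moments (3.3) and (3.4). The two limits are independent because (5.5) has no cross term in $v$ and $Q$.

Finally, $\hat\sigma(x;v,s)=\sum_{j,k}v_js_k\hat\Sigma_{jk}$. Summing (3.4) against $v_js_kv'_{j'}s'_{k'}$ gives (3.6). Summing (3.3) against $v_js_k$ gives (3.5), since $2\nabla f_j^{\mathrm T}\nabla f_k=\Delta(f_jf_k)-f_k\Delta f_j-f_j\Delta f_k$. □

Both theorems are now proved. The supplementary result of Section 4 uses a classical construction of invariant measures (see Nummelin, 1984).

**Proof of Proposition 4.1.** Put $\alpha=C_1+C_2E|\xi_1|<1/m$. For some constant $C_0$,

$$E|Y_i|\le C_0+\alpha\sum_{j=1}^mE|Y_{i-j}| .$$

For any initial law carried by the unit ball, induction gives $E|Y_i|\le\max\{1,C_0/(1-m\alpha)\}$. So there is a ball $B'$ with $\Pr(X_i\in B')\ge1/2$ for all $i$ and all such initial laws.

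Let $T=P^{2m}$. Lemma 3.1, applied to $B'$, provides $\varepsilon>0$ and a probability measure $\nu$ on the unit ball such that the kernel $T_0(z,\cdot)=T(z,\cdot)-\varepsilon1_{B'}(z)\nu$ is nonnegative. By induction on $k$,

$$\nu T^k=\nu T_0^k+\varepsilon\sum_{j=0}^{k-1}(\nu T^{k-1-j})(B')\;\nu T_0^j .$$

Comparing total masses shows that $\lambda=\sum_{j\ge0}\nu T_0^j$ has mass at most $2/\varepsilon$. Also $\lambda T=\lambda-\nu+\varepsilon\lambda(B')\nu$. Since $T$ preserves mass, $\varepsilon\lambda(B')=1$, and so $\lambda T=\lambda$. Normalizing $\sum_{j=0}^{2m-1}\lambda P^j$ gives a stationary distribution $\pi$.

If $m=1$, then $\pi$ has the density $\mu(w)=\int p(w\mid z)\,\pi(dz)$. Under the additional hypotheses the integrand is positive, uniformly bounded and continuous in $w$. Hence $\mu$ is positive, bounded and continuous. □
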